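\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\ul{\underline}
\newcommand\sA{\mathscr{A}}
\newcommand\sL{\mathscr{L}}
\newcommand\sS{\mathscr{S}}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator\QM{QM}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\Th{TH}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title[Completing the Square]{Completing the Square and Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the Positivstellensatz of Gouveia and Netzer for projections of spectrahedra. The original proof rests on Jacobi's representation theorem. We replace that theorem by two identities: one completes a square at each point of a cube, and the other is the formula for the variance of the binomial distribution. The argument applies to every archimedean quadratic module of polynomials, so it also proves Putinar's theorem. Finally we derive the obstructions of Gouveia and Netzer to exact Lasserre and theta body relaxations from one explicit linear functional.
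\end{abstract}

\maketitle

\section{Introduction}

\textit{Projections of spectrahedra} are the sets over which semidefinite programming can optimize a linear function. To treat polynomial objective functions, one needs certificates of positivity on these sets. They are in general not basic closed, so the classical certificates are not directly available. Gouveia and Netzer \cite{GN} attach a quadratic module to a strictly feasible linear matrix polynomial. Their main result, Theorem 5.1 in \cite{GN}, says that if the projection is bounded, then this module contains every polynomial that is strictly positive on its closure. For spectrahedra see also Helton, Klep and McCullough \cite{HKM}, and for a matrix version see Kellner \cite{Ke}.

The proof in \cite{GN} obtains the affine linear polynomials from conic duality. It passes to higher degrees by quoting the representation theorem of Jacobi \cite{Ja}, and this is where the difficulty lies. That theorem, which is due to Putinar \cite{Pu} in the finitely generated case, has several proofs. Putinar uses the Hahn--Banach theorem and the spectral theorem. Jacobi, and later Marshall \cite{Ma}, use Zorn's lemma and the structure of maximal quadratic modules. Burgdorf, Scheiderer and Schweighofer \cite{BSS} use pure states and the Krein--Milman theorem. The most elementary proofs that we know are those of Schweighofer \cite{Sw} and Averkov \cite{Av}. They construct a penalty term of high degree that makes the polynomial positive on a surrounding polytope, and then appeal to P\'olya's theorem, in Averkov's case by way of Handelman's theorem.

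We show that none of these tools is needed. Let $p$ be the positive polynomial and $Q$ the module. Completing a square shows that, for suitable constants $\epsilon,c>0$,
\[
p-\epsilon+c\,|\ul X-a|^2\in Q\qquad\text{for every point $a$ of a cube.}
\]
We then average over $a$ with the Bernstein weights, which are limits of squares. The average of $|\ul X-a|^2$ is a variance that tends to zero, and the margin $\epsilon$ absorbs the error. No other Positivstellensatz enters, not even for a cube or a simplex.

The individual ingredients are known. A quadratic bound at each point followed by averaging is the pattern of the proofs of the Weierstra{\ss} theorem by Bernstein \cite{Be} and Korovkin \cite{Ko}. Approximation by sums of squares in the coefficient norm goes back to Berg, Christensen and Ressel \cite{BCR}. The binomial series for the square root is used in \cite{BSS} and by Zhao and Gan \cite{ZG}. Schm\"udgen and Sch\"otz \cite{SS} use the second moment of the Bernstein weights to reduce the Positivstellensatz for semirings to the one for quadratic modules. Gribling, de Klerk and Vera \cite{GKV} average with squared kernels on the cube, and local certificates appear in Ahmadi, Dash, Hua and Stellato \cite{ADHS}. Our contribution is the observation that the Bernstein--Korovkin argument can be run inside $Q$, where it proves the whole theorem at once. We do not pursue degree bounds; optimal ones are given in \cite{ZG} and announced in \cite{Bl}.

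Section \ref{not} fixes notation. Section \ref{arch} contains the argument just described, and Section \ref{proj} completes the proof of the theorem of Gouveia and Netzer. Section \ref{obs} is independent of these two. There we give a direct proof of the obstructions to exact relaxations from Section 4 of \cite{GN}.

\section{Notation}\label{not}

We write $\R[\ul X]$ for the real polynomial ring in $\ul X=(X_1,\ldots,X_n)$, and $\R[\ul X]_d$ for the polynomials of degree at most $d$. For $a\in\R^n$ we put $|\ul X-a|^2=\sum_i(X_i-a_i)^2$. The norm $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients. It satisfies $\|fg\|\leq\|f\|\,\|g\|$, and \textit{all limits of polynomials refer to this norm}.

A \textit{quadratic module} is a set $Q\subseteq\R[\ul X]$ that contains $1$ and is closed under addition and under multiplication by squares. It is \textit{archimedean} if for every $f$ there is some $N\in\N$ with $N+f\in Q$. For any set or tuple $Q$ of polynomials let
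\[
\sS(Q):=\{x\in\R^n\mid g(x)\geq 0\text{ for all }g\in Q\}.
\]

For real symmetric matrices, $U\succeq0$ and $U\succ0$ denote positive semidefiniteness and positive definiteness, and $U\circ V:=\Tr(UV)$. A \textit{linear matrix polynomial} is an expression
\[
\sA(\ul X,\ul Y)=A+X_1B_1+\cdots+X_nB_n+Y_1C_1+\cdots+Y_mC_m
\]
with real symmetric $k\times k$ coefficients. It is \textit{strictly feasible} if $\sA(x,y)\succ0$ for some $(x,y)$.

\section{The archimedean Positivstellensatz revisited}\label{arch}

\subsection{Two Elementary Facts}

The first fact says that a constant absorbs any error of small norm. It is standard, see for example \cite[Lemma 3.1]{ZG}.

\begin{Lemma}\label{norm}
If a quadratic module $Q$ contains all $1\pm X_i$, then $\|f\|+f\in Q$ for every $f\in\R[\ul X]$.
\end{Lemma}

\begin{proof}
The identities
\begin{align*}
2(1-X_i^2)&=(1+X_i)^2(1-X_i)+(1-X_i)^2(1+X_i),\\
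1-(uX_i)^2&=(1-u^2)+u^2(1-X_i^2)
\end{align*}
show by induction that $1-u^2\in Q$ for every monomial $u$. Hence $2(1\pm u)=(1\pm u)^2+(1-u^2)\in Q$. Now sum over the terms of $f$.
\end{proof}

The second fact provides a partition of unity with small variance.

\begin{Lemma}\label{weights}
For every integer $N\geq1$ there are finitely many points $a\in[-1,1]^n$ and polynomials $w_a$, each a limit of squares, such that
\[
\sum_a w_a=1\qquad\text{and}\qquad\sum_a w_a\,|\ul X-a|^2=\frac1N\sum_{i=1}^n(1-X_i^2).
\]
\end{Lemma}

\begin{proof}
For $a_i=2j_i/N-1$ with $j_i\in\{0,\ldots,N\}$ take the Bernstein weight
\[
w_a=\prod_{i=1}^n\binom{N}{j_i}\Bigl(\frac{1+X_i}{2}\Bigr)^{j_i}\Bigl(\frac{1-X_i}{2}\Bigr)^{N-j_i}.
\]
Given $x\in[-1,1]^n$, consider a random vector with independent entries $\pm1$ and mean $x$. Then $w_a(x)$ is the probability that the average of $N$ independent copies equals $a$. The two identities state the total mass and the variance of this distribution. They hold on the cube, and hence as identities of polynomials.

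The series $\sqrt{1+t}=\sum_j\binom{1/2}{j}t^j$ has absolutely summable coefficients. So the squares of its partial sums at $t=\pm X_i$ converge to $1\pm X_i$. A product of limits of squares is a limit of squares, and this applies to $w_a$.
\end{proof}

\subsection{Completing the Square}

We can now prove the theorem of Putinar and Jacobi for polynomial rings. The module need not be finitely generated.

\begin{Thm}\label{rep}
Let $Q$ be a quadratic module that contains all $R\pm X_i$, for some $R>0$. Then $Q$ is archimedean and contains every polynomial $p$ with $p>0$ on $\sS(Q)$.
\end{Thm}

\begin{proof}
After rescaling the variables we have $R=1$, and $Q$ is archimedean by Lemma \ref{norm}. Since $\sS(Q)$ is compact, we can fix $\epsilon>0$ with $p>2\epsilon$ on $\sS(Q)$.

For each $a\in[-1,1]^n$ there is some $g\in Q$ such that $f:=p-g$ satisfies $f(a)>2\epsilon$. Indeed, take $g=0$ if $a\in\sS(Q)$, and otherwise a large multiple of an element of $Q$ that is negative at $a$. By compactness, finitely many $g$ suffice for the whole cube. Taylor expansion at $a$ gives
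\[
f-f(a)=\sum_i(X_i-a_i)h_i,
\]
where for fixed $g$ the $h_i$ are polynomials in $\ul X$ and $a$. So there is one constant $c>0$ with $\|\sum_ih_i^2\|\leq4c\epsilon$ for all these $a$ and $g$. Completing the square yields
\begin{equation}\label{local}
p-\epsilon+c\,|\ul X-a|^2=g+c\sum_i\Bigl(X_i-a_i+\frac{h_i}{2c}\Bigr)^2+\Bigl(f(a)-\epsilon-\frac1{4c}\sum_ih_i^2\Bigr).
\end{equation}
The last bracket lies in $Q$ by Lemma \ref{norm}. Thus the left hand side lies in $Q$ for every $a\in[-1,1]^n$.

Multiply by the weights $w_a$ from Lemma \ref{weights} and sum. Since the weights are limits of squares, the result
\[
p-\epsilon+\frac cN\sum_i(1-X_i^2)
\]
is a limit of elements of $Q$. Taking $N>2nc/\epsilon$, we find $q\in Q$ with $\|p-\epsilon-q\|\leq\epsilon$. By Lemma \ref{norm} again, $p=q+\bigl(\epsilon+(p-\epsilon-q)\bigr)\in Q$.
\end{proof}

\section{The Positivstellensatz for projections of spectrahedra}\label{proj}

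Fix a strictly feasible linear matrix polynomial $\sA(\ul X,\ul Y)$ as in Section \ref{not}, and let
\[
S:=\{x\in\R^n\mid\exists y\in\R^m\ \ \sA(x,y)\succeq0\}.
\]
The quadratic module $\QM(\sA)$ of Gouveia and Netzer consists of all polynomials
\[
\sigma+\sum_jq_j^t\,\sA(\ul X,0)\,q_j,
\]
where $\sigma$ is a sum of squares in $\R[\ul X]$ and the finitely many vectors $q_j\in\R[\ul X]^k$ satisfy $\sum_jq_j^tC_iq_j=0$ for $i=1,\ldots,m$. (The arXiv version of \cite{GN} prints $B_i$ in this condition. Proposition 3.1 and the proof of Theorem 5.1 there show that $C_i$ is meant.)

The affine linear case is a form of conic duality, see Nemirovski \cite[Section 4.1.1]{Ne}. We include the usual separation argument.

\begin{Lemma}\label{lin}
Every $\ell\in\R[\ul X]_1$ that is nonnegative on $S$ belongs to $\QM(\sA)$.
\end{Lemma}

\begin{proof}
Since $S\neq\emptyset$, this is clear for constant $\ell$. Otherwise the convex set $\{\sA(x,y)\mid\ell(x)<0,\ y\in\R^m\}$ is nonempty and misses the open cone of positive definite matrices. A separating hyperplane gives a nonzero $U\succeq0$ with
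\[
U\circ\sA(x,y)\leq0\qquad\text{whenever }\ell(x)<0.
\]
As $y$ is arbitrary, $U\circ C_i=0$ for all $i$. Writing $U=\sum_jv_jv_j^t$ with $v_j\in\R^k$, we see that $h:=U\circ\sA(\ul X,0)$ lies in $\QM(\sA)$. The affine function $h$ is nonpositive on the half-space $\{\ell<0\}$, so $h=\alpha\ell-\beta$ with $\alpha,\beta\geq0$. If $\sA(x,y)\succ0$, then $h(x)=U\circ\sA(x,y)>0$. Hence $\alpha>0$, and $\ell=(h+\beta)/\alpha\in\QM(\sA)$.
\end{proof}

We arrive at Theorem 5.1 of \cite{GN}.

\begin{Thm}\label{main}
All elements of $\QM(\sA)$ are nonnegative on $S$, and $\sS(\QM(\sA))=\overline S$. If $S$ is bounded, then $\QM(\sA)$ is archimedean and contains every polynomial that is strictly positive on $\overline S$.
\end{Thm}

\begin{proof}
By the condition on the $q_j$, an element of $\QM(\sA)$ is unchanged when $\sA(\ul X,0)$ is replaced by $\sA(\ul X,y)$, for any $y\in\R^m$. So it is nonnegative on $S$, and hence on $\overline S$. Conversely, a point outside the closed convex set $\overline S$ is cut off by an affine linear polynomial nonnegative on $S$, which lies in $\QM(\sA)$ by Lemma \ref{lin}. If $S$ is bounded, the same lemma gives $R\pm X_i\in\QM(\sA)$ for large $R$, and Theorem \ref{rep} applies.
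\end{proof}

\begin{Rem}
The proof is now complete. From outside it has used only the binomial series, the variance of the binomial distribution, and compactness and separation in finite dimensions.
\end{Rem}

\section{Obstructions to exact relaxations}\label{obs}

For $\ul p=(p_1,\ldots,p_r)$ put $p_0=1$, and let $\QM(\ul p)_d$ be the set of sums of polynomials $q^2p_i$ with $q\in\R[\ul X]_d$ and $0\leq i\leq r$. Following \cite{GN}, the \textit{Lasserre relaxation} is
\[
\sL(\ul p)_d:=\sS\bigl(\QM(\ul p)_d\cap\R[\ul X]_1\bigr).
\]
The \textit{theta body} $\Th(I)_d$ of an ideal $I$ is defined in the same way, from the affine linear polynomials that are congruent modulo $I$ to a sum of squares of degree at most $2d$. These sets contain the closed convex hull of $\sS(\ul p)$ and of the real variety of $I$, respectively.

Gouveia and Netzer show that the inclusions can be strict for all $d$. They first quote results of Netzer, Plaumann and Schweighofer \cite{NPS} and of Gouveia, Parrilo and Thomas \cite{GPT}, by which exactness forces every supporting affine polynomial to have a certificate. They then differentiate that certificate; see also Omar and Osserman \cite{OO}. We keep their idea of differentiating, but use it to write down an extra point of the relaxation, so that the quoted results are not needed.

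\begin{Prop}\label{point}
Let $T\subseteq\R^n$ have vanishing ideal $J$, let $a\in T$ and $v\in\R^n$, and put $Df:=v\cdot\nabla f(a)$. Assume that $D$ vanishes on $J$, that all $p_i$ are nonnegative on $T$, and that $Dp_i=0$ whenever $p_i(a)=0$. Let $\ell_0\in\R[\ul X]_1$ satisfy $\ell_0(a)=0$ and $D\ell_0>0$. Then for every $d$ there is a point $b$ with $\ell_0(b)<0$ at which all affine linear elements of $\QM(\ul p)_d+J$ are nonnegative.
\end{Prop}

\begin{proof}
Choose a finite set $Z\subseteq T$ such that every polynomial of degree at most $d+\max_i\deg p_i$ that vanishes on $Z$ lies in $J$. Put $\mu(f):=\eta\sum_{z\in Z}f(z)$, with $\eta>0$ so small that $\mu(\ell_0)<D\ell_0$. For $M>0$ the functional
\[
\Lambda(f):=Mf(a)-Df+\mu(f)
\]
vanishes on $J$ and satisfies $\Lambda(\ell_0)<0<\Lambda(1)$. We show that it is nonnegative on $\QM(\ul p)_d$ for large $M$. Then $b:=(\Lambda(X_1),\ldots,\Lambda(X_n))/\Lambda(1)$ is the required point.

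Fix $p=p_i$. For $q\in\R[\ul X]_d$ we have $D(q^2p)=q(a)\lambda(q)$, with the linear form $\lambda(q):=2p(a)Dq+q(a)Dp$. If $p(a)=0$, then $\lambda=0$ and $\Lambda(q^2p)\geq0$. So let $p(a)>0$. If the positive semidefinite form $q\mapsto\mu(q^2p)$ vanishes at $q$, then $qp\in J$. This gives $q(a)=0$, then $Dq=0$, and so $\lambda(q)=0$. Hence $\lambda(q)^2\leq\kappa\,\mu(q^2p)$ for some $\kappa>0$ and all $q\in\R[\ul X]_d$. Therefore
\[
D(q^2p)\leq\frac\kappa4\,q(a)^2+\mu(q^2p),
\]
and any $M\geq\kappa/(4p(a))$ will do.
\end{proof}

The next result comprises Proposition 4.1 and Theorems 4.2 and 4.3 of \cite{GN}. Case (ii) was first proved in \cite{NPS}. We call $p_i$ \textit{active} at $a$ if $p_i(a)=0$.

\begin{Thm}
Let $S=\sS(\ul p)$ and $K=\overline{\conv(S)}$. In each of the following cases $\sL(\ul p)_d$ strictly contains $K$ for all $d$.
\begin{itemize}
\item[(i)] Some line $L$ contains a nondegenerate segment of $S$, some $a\in S$ is an endpoint of $K\cap L$, and all active gradients at $a$ are orthogonal to $L$.
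\item[(ii)] $S$ is convex and has a non-exposed face.
\item[(iii)] $S$ has nonempty interior, and all active gradients vanish at some $a\in S$ on the boundary of $K$.
\end{itemize}
\end{Thm}

\begin{proof}
For (i) choose $v\neq0$ with $K\cap L\subseteq a+\R_{\geq0}v$. Apply Proposition \ref{point} with $T=S\cap L$ and $\ell_0=v\cdot(\ul X-a)$. Here $J$ is the vanishing ideal of $L$. So the resulting point $b\in\sL(\ul p)_d$ lies on $L$, and $\ell_0(b)<0$ shows that $b\notin K$.

For (ii) take $a$ in the relative interior of a non-exposed face $F$. For each active $p_i$, the polynomial $\ell_i:=\nabla p_i(a)\cdot(\ul X-a)$ is nonnegative on $S$, by convexity. The sum of these $\ell_i$ exposes a face that contains $F$, and hence also a point $z\notin F$. Each $\ell_i$ vanishes at $z$. Since $F$ is a face, $a$ is an endpoint of the intersection of $S$ with the line through $a$ and $z$. So (i) applies to this line.

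For (iii) apply (i) to the line through $a$ and an interior point of $S$.
\end{proof}

Finally we obtain Theorem 4.5 of \cite{GN}. Its hypothesis is that $a$ is a \textit{convex-singular} point.

\begin{Thm}
Let $V$ be the real variety of an ideal $I$, and let $a\in V$ lie on the relative boundary of $\conv(V)$. Assume there is a point $u$ in the relative interior of $\conv(V)$ with $(u-a)\cdot\nabla g(a)=0$ for all $g$ vanishing on $V$. Then $\Th(I)_d$ strictly contains $\overline{\conv(V)}$ for all $d$.
\end{Thm}

\begin{proof}
Choose $\ell_0\in\R[\ul X]_1$ nonnegative on $V$ with $\ell_0(a)=0<\ell_0(u)$. Apply Proposition \ref{point} with $T=V$, $v=u-a$ and $r=0$, and note that $I\subseteq J$.
\end{proof}

\end{document}
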